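# Optimal reparametrization and its limits for state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of EM algorithms and Gibbs samplers depends on how the latent states are parametrized, and the parametrization is usually optimized over a small family. We optimize over all regular *data-free* schemes, meaning reparametrizations and augmentations, linear or not, that do not involve the observations. We consider smooth models with conditionally independent observations, in which the parameter enters only through the law of the states. The least augmented information, $I_{\rm opt}$, is the Hellinger–Kantorovich metric of that law.

The same matrix limits Markov chain Monte Carlo. Suppose that the $n$ states are stationary and mixing, that the parameter is drawn from a compactly supported prior, and that the chain is in equilibrium. Then any update that uses $o(\sqrt n)$ nats of information about the data has asymptotic mean squared parameter jump at most $4I_{\rm opt}^{-1}$. For independent states, under mild further conditions, neither the constant 4 nor the exponent 1/2 can be improved. For the variance parameter of the autoregression plus noise and stochastic volatility models, we give the optimal scheme in closed form and show that it attains the bound. At fixed persistence, its efficiency tends to zero with the signal-to-noise ratio.

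## 1 Introduction

A latent variable model can be written in terms of many different sets of augmented data. All give the same likelihood, but the EM algorithms (Dempster, Laird and Rubin, 1977) and Gibbs samplers built on them can differ greatly in speed. The rate of EM is set by the fraction of missing information, $I-I_{\rm aug}^{-1}I_{\rm obs}$. This matrix also governs the Gibbs sampler for Gaussian targets (Sahu and Roberts, 1999). Meng and van Dyk (1997) proposed minimizing $I_{\rm aug}$ over a family of schemes indexed by working parameters.

The best known schemes are centering (Gelfand, Sahu and Carlin, 1995), noncentering and partial noncentering (Papaspiliopoulos, Roberts and Sköld, 2007). Several schemes can be interwoven (Yu and Meng, 2011), as is now common for stochastic volatility (SV) models (Kastner and Frühwirth-Schnatter, 2014). Surrogate data can also be introduced (Murray and Adams, 2010). Other methods move the states with the help of the observations (Christensen, Roberts and Sköld, 2006; Titsias and Papaspiliopoulos, 2018). Convergence theory mostly treats a specified sampler (Agapiou et al., 2014; Ascolani and Zanella, 2024). We know of no result that determines the best performance over all parametrizations.

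Our starting point is a contrast found by Tan (2023) in the first-order autoregression (AR(1)) plus noise model. For the mean, the optimal working parameter does not involve the observations, and EM converges in one step. For the state variance, the optimum recenters the states by a vector that depends on the observations and does not appear to stabilize as $n$ grows. Its approximate large-sample rate is below 1/2 at every signal-to-noise ratio. Wang et al. (2026) extend this approach to time-varying parameter models.

The contrast raises two questions. How fast is the best scheme that does not use the observations? How much must a sampler know about them to do better?

### 1.1 Data-free augmentation schemes

Let the states $x=(x_1,\dots,x_n)$, $x_t\in\mathbb R^m$, have density $p_\theta$, where $\theta\in\mathbb R^d$. Given $x$, the observations $y_t$ are independent with density $f(y_t|x_t)$, which does not involve $\theta$.

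A *data-free scheme* consists of missing data $\alpha$ with density $q_\theta$, on any standard Borel space, and maps $T_\theta$ such that $x=T_\theta(\alpha)$ has density $p_\theta$. Neither $q_\theta$ nor $T_\theta$ may involve $y$. The maps need not be linear or invertible. Examples are centering, noncentering, partial noncentering with fixed weights, and surrogate data with a fixed noise level.

### 1.2 Maximum likelihood estimation

Under smoothness conditions, Theorem 1 finds the least expected augmented information of a data-free scheme. It is given by one linear elliptic equation, and can be approached for all components of $\theta$ at once. For Gaussian states and additive noise, Theorem 2 solves the equation. Corollary 3 shows that, in the SV model, every data-free scheme becomes arbitrarily slow as the state variance tends to zero at fixed persistence.

### 1.3 Bayesian estimation

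A bound for single schemes does not bound a sampler, which may interweave many schemes, tune them from the data or use Metropolis moves. Our main result, Theorem 3, allows any update that preserves the posterior. It restricts only the mutual information $b$ between the new state and the observations, given the old state.

For stationary mixing states and $b=o(\sqrt n)$, the asymptotic mean squared jump of $\theta$ in equilibrium is at most $4I_{\rm opt}^{-1}$. This is twice the value for a Gibbs step with augmented information $I_{\rm opt}$. Theorem 4 shows that the constant is sharp for independent states, and for the AR(1) variance under additive noise. Theorem 5 shows that, for independent states and under a moment condition, $b=n^{1/2+o(1)}$ suffices for an independent posterior draw of $\theta$.

### 1.4 Related ideas

The duality in Theorem 1 is the known description of the Hellinger–Kantorovich, or Wasserstein–Fisher–Rao, metric (Kondratyev, Monsaingeon and Vorotnikov, 2016; Chizat et al., 2018; Liero, Mielke and Savaré, 2018). Jaffe et al. (2026) use this geometry to study the tradeoff between variance and sensitivity. Our contribution in Theorem 1 is its identification with optimal data augmentation.

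The proof of Theorem 3 uses change of measure arguments from Zhang (2006) and from the work of Russo and Zou (2020) on information usage in data analysis. Its new ingredient is a statistic that all updates with small $b$ nearly conserve.

All proofs are in the Supplement.

## 2 EM algorithm under the optimal data-free scheme

Write $s=\nabla_\theta\log p_\theta$, $g=\nabla_x\log f$ and $J(x)={\rm E}(gg^T|x)$. We use the same symbols for one state and for several; in the latter case $J$ is block diagonal. We assume the following for $\theta$ in an open set.

**(A1)** For each $n$, $p_\theta(x)$ is positive and continuously differentiable in $(\theta,x)$, and ${\rm E}(ss^T)$ is finite and continuous in $\theta$.

**(A2)** $f(y|x)$ is positive and continuously differentiable in $x$. The matrix $J(x)$ is finite, continuous and positive definite, and ${\rm E}\|J(x_t)^{-1}\|<\infty$.

For a data-free scheme, let $u=\nabla_\theta\log q_\theta(\alpha)$ and let $v=\partial T_\theta(\alpha)/\partial\theta^T$ be the velocity of the states. We call the scheme *regular* if ${\rm E}u=0$ and the chain rule
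$$\nabla_\theta\,{\rm E}h(x)={\rm E}\{u\,h(x)+v^T\nabla h(x)\}\tag{1}$$
holds for all $h\in C_c^\infty$. The complete-data score is $u+v^Tg$, so the expected information matrices are
$$I_{\rm aug}={\rm E}(uu^T)+{\rm E}(v^TJv),\qquad I_{\rm obs}={\rm cov}\{{\rm E}(s|y)\}.$$
Centering has $v=0$ and noncentering has $u=0$.

Let $\mathcal H$ be the Hilbert space of weakly differentiable functions, modulo constants, with norm
$$\|h\|^2={\rm var}\,h+{\rm E}(\nabla h^TJ^{-1}\nabla h).$$
Let $h_j^*\in\mathcal H$ be the mean zero element such that $\langle h_j^*,h\rangle={\rm E}(s_jh)$ for all $h\in\mathcal H$. It is the weak solution of
$$h_j^*-p_\theta^{-1}{\rm div}(p_\theta J^{-1}\nabla h_j^*)=s_j.\tag{2}$$
Define
$$(I_{\rm opt})_{jk}=\langle h_j^*,h_k^*\rangle,\qquad \Phi_j^*(x,y)=h_j^*(x)+\nabla h_j^*(x)^TJ(x)^{-1}g(x,y).$$

**Theorem 1.** *Assume (A1) and (A2), and fix $n$ and $\theta$.*

*(a) Every regular data-free scheme has $I_{\rm aug}\succeq I_{\rm opt}$.*

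*(b) For each $\varepsilon>0$, there is a regular data-free scheme whose maps are smooth diffeomorphisms and for which $I_{\rm aug}\preceq I_{\rm opt}+\varepsilon I$ at this $\theta$.*

*(c) $I_{\rm opt}-I_{\rm obs}={\rm E}\,{\rm cov}(\Phi^*|y)$.*

The optimal velocity is $J^{-1}\nabla h^*$. The optimum holds in the positive semidefinite order, so the components of $\theta$ do not compete for different schemes, as they do within the family of Tan (2023). Part (c) shows that instant convergence is exceptional.

**Corollary 1.** *Let $n=m=d=1$ and $I_{\rm obs}>0$. If $I_{\rm opt}=I_{\rm obs}$, then $f(y|x)$ is a one-parameter exponential family.*

### 2.1 Gaussian states

If $y_t=x_t+e_t$ with independent and identically distributed scalar noise, then $J(x_t)$ is a constant $J$, the Fisher information of the noise.

**Theorem 2.** *Assume (A1) and (A2). Let $x\sim{\rm N}(\mu_\theta,K_\theta)$, let $m=1$ and let $J$ be constant. Use dots for derivatives in a direction $a\in\mathbb R^d$, and write $\dot K$ in an orthonormal eigenbasis of $K$, with eigenvalues $k_i$. Then*
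$$a^TI_{\rm opt}a=\dot\mu^T(K+J^{-1}I)^{-1}\dot\mu+\frac12\sum_{i,j}\frac{\dot K_{ij}^2}{k_ik_j+(k_i+k_j)/J}.\tag{3}$$
*At any given $\theta$, an affine scheme attains $I_{\rm opt}$. If $\mu$ is known and $K_\theta=e^\theta K_0$, then*
$$\alpha=\left(K_\theta^{-1}+\tfrac12JI\right)^{1/2}(x-\mu)\tag{4}$$
*attains it at every $\theta$, and $I_{\rm opt}=\frac12\sum_iJk_i/(2+Jk_i)$.*

With Gaussian noise, $I_{\rm obs}$ is given by (3) with $1/J^2$ added to each denominator. Data-free schemes therefore lose only in covariance directions where the signal is weak. Scheme (4) standardizes the states by the posterior precision that they would have under Gaussian observations half as informative as the actual ones.

From here on, the AR(1) model has stationary Gaussian states with mean $\mu$, persistence $\phi$ and innovation variance $\sigma_\eta^2$. We set $\gamma=J\sigma_\eta^2$.

### 2.2 Unknown location parameter

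If only the mean is unknown, the optimal velocity is $(I+JK)^{-1}\mathbf 1$. For Gaussian noise this is the working parameter in Theorem 1 of Tan (2023), and $I_{\rm opt}=I_{\rm obs}$. By Theorem 2, the same formula is optimal for non-Gaussian noise once the noise variance is replaced by $1/J$.

### 2.3 Unknown scale parameter

Let $\beta(\gamma)=\gamma\,[\{(1-\phi)^2+\gamma\}\{(1+\phi)^2+\gamma\}]^{-1/2}$.

**Corollary 2.** *In the AR(1) model with additive noise satisfying (A2), let $\theta=\log\sigma_\eta^2$ be the only unknown. Then $I_{\rm opt}/n\to\beta(\gamma/2)/2$. For Gaussian noise, the least fraction of missing information of a regular data-free scheme converges to*
$$r_{\rm opt}=1-\frac{(1+\phi^2+\gamma)\,\beta(\gamma)^3}{\gamma\,\beta(\gamma/2)}.$$

For $\phi=0$ this equals $(1+\gamma)^{-2}$. It tends to one as $\gamma\to0$ with $\phi$ fixed. If $\phi\to1$ first and then $\gamma\to0$, it tends to $1-1/\sqrt2$. The table compares it with the large-sample rate in Theorem 5 of Tan (2023), at $\gamma=0.1$.

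| $\phi$ | 0.3 | 0.6 | 0.9 |
|---|---|---|---|
| Best data-free scheme | 0.79 | 0.62 | 0.31 |
| Data-dependent scheme of Tan (2023) | 0.12 | 0.30 | 0.40 |

At high persistence, scheme (4) has the better rate. At low persistence, no data-free scheme comes close to data-dependent recentering.

## 3 Non-Gaussian state space models

After taking logarithms, the SV model has additive $\log\chi_1^2$ noise, and the stochastic conditional duration model has additive log-exponential noise. For a noise density $f_0$, let $J_2=\int (f_0'')^2/f_0$. Then $(J,J_2)$ equals $(1/2,2)$ in the first model and $(1,5)$ in the second.

**Corollary 3.** *In the setting of Corollary 2, suppose that $f_0$, $f_0'$ and $f_0''$ are bounded and continuous, and that $J_2<\infty$. Let $\bar k=\sigma_\eta^2/(1-|\phi|)^2$. For every $n$ and every regular data-free scheme,*
$$I_{\rm obs}/I_{\rm aug}\le\max\{J,\,J_2/(2J)\}\;\bar k\,(2+J\bar k).$$

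For the SV model the bound is $\bar k(4+\bar k)$. Slow convergence near $\sigma_\eta^2=0$ is thus shared by all regular data-free schemes.

## 4 MCMC algorithms

Let $\pi$ be a fixed prior on a compact convex set $\Theta$. Draw $\theta$ from $\pi$ and $(x,y)$ from the model. Given $y$, the state $\xi=(\theta,x)$ is then a posterior draw. An *update* is a Markov kernel $P_y$ that preserves the posterior. We write $\xi'=(\theta',x')$ for its output, so $(\xi',y)$ and $(\xi,y)$ have the same law.

### 4.1 Data usage

The *data usage* of an update is the conditional mutual information
$$b={\rm MI}(\xi';y\,|\,\xi)=\min_Q\,{\rm E}\,{\rm KL}\{P_y(\xi,\cdot)\,\|\,Q(\xi,\cdot)\},\tag{5}$$
where $Q$ ranges over kernels that do not involve $y$.

A *Gibbs step* in a data-free scheme draws $\alpha$ given $\xi$, draws $\theta'$ from $\pi(\theta|\alpha,y)$ and sets $x'=T_{\theta'}(\alpha)$. We call the prior *smooth* if it has a continuously differentiable density on $\mathbb R^d$ with $\int|\nabla\pi|^2/\pi<\infty$.

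**Lemma 1.**

*(a) The data usage of a composition of updates is at most the sum of their usages.*

*(b) If $\xi'$ is a function of $\xi$, independent random numbers and a message with $M$ possible values, then $b\le\log M$.*

*(c) Suppose that the prior is smooth, and that the augmented density is continuously differentiable in $\theta$ with a mean zero score. Then a Gibbs step in a data-free scheme has $b\le C_\pi+\frac d2\log(1+{\rm E}\,{\rm tr}\,I_{\rm aug})$, where $C_\pi$ depends only on the prior.*

Each of the following therefore has $b=o(\sqrt n)$:

- interweaving of $o(\sqrt n/\log n)$ Gibbs steps as in (c), with $I_{\rm aug}$ bounded by a common polynomial in $n$;
- a sequence of $o(\sqrt n)$ Metropolis moves of $(\theta,x)$ with data-free proposals;
- any update that sees the data through $o(\sqrt n/\log n)$ numbers of $O(\log n)$ bits each, such as likelihood values or tuned working parameters.

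### 4.2 A speed limit

We add two assumptions.

**(A3)** The map $x_t\mapsto f(\cdot|x_t)$ is twice continuously differentiable into $L^1$. For each compact $C$ there is $c>0$ such that, for $x_t\in C$ and all $x_t'$,
$$\int\{f(y|x_t)^{1/2}-f(y|x_t')^{1/2}\}^2dy\ge c\min(|x_t-x_t'|^2,1).$$

**(A4)** The states are stationary. For all $\theta\in\Theta$, the maximal correlation between their past and future at distance $j$ is at most $\rho_j$, where $\sum_j\rho_j<\infty$. The Fisher information of $x_{1:n}$ is $O(n)$. For some $k_0$, the law of $x_{1:k_0}$ determines $\theta$ and has nonsingular Fisher information.

Assumptions (A1)–(A4) hold for Gaussian AR(1) states with normal, $\log\chi_1^2$ or log-exponential noise. They also hold with Poisson or binary observations under the canonical link.

**Theorem 3.** *Assume (A1)–(A4). Then $\bar I_{\rm opt}(\theta)=\lim_nI_{\rm opt}/n$ exists and is positive definite. For any sequence of updates with $b=o(\sqrt n)$, the sequence $\sqrt n(\theta'-\theta)$ is tight. Every weak limit point $(\theta,\Delta)$ of $(\theta,\sqrt n(\theta'-\theta))$ satisfies*
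$${\rm E}(\Delta\Delta^T|\theta)\preceq4\,\bar I_{\rm opt}(\theta)^{-1}\quad\text{almost surely.}$$

The reason is that the $x$-gradient of $\Phi^*$ has mean zero over $y$. A move of the states that knows little about $y$ therefore barely changes $\Phi^*$. Yet $\Phi^*$ determines $\theta$ up to an error with covariance $I_{\rm opt}^{-1}$, and it determines $\theta'$ equally well.

In practice, each iteration also refreshes the states with $\theta$ held fixed. That step may use the data freely, since it does not move $\theta$. Theorem 3 applies to everything done between two such refreshments.

Let $R_n(y)$ be the supremum, over bounded $F$, of the correlation of $F(\theta)$ and $F(\theta')$ given $y$. For a reversible chain on $\theta$, this is one minus the spectral gap.

**Corollary 4.** *In Theorem 3, let $d=1$. Suppose there are statistics $\hat\theta_n$ and $\hat I_n$ such that, in probability, $\hat I_n$ tends to a continuous function $\bar I_{\rm obs}(\theta)$ and the posterior law of $(n\hat I_n)^{1/2}(\theta-\hat\theta_n)$ tends to ${\rm N}(0,1)$. Then*
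$$\liminf_n{\rm E}R_n(y)\ge1-2\,{\rm E}(\bar I_{\rm obs}/\bar I_{\rm opt}).$$

For the variance in the AR(1) plus Gaussian noise model, the bound is the prior mean of $2r_{\rm opt}-1$. At $\phi=0.3$ and $\gamma=0.1$, we have $2r_{\rm opt}-1=0.57$, whereas the rate of Tan (2023) is 0.12. A sampler cannot reach that rate if the data-dependent working parameter is replaced by a few summary statistics.

### 4.3 Sharpness

**(A5)** The states are independent, and the law of $y_1$ determines $\theta$ and has nonsingular Fisher information.

**Theorem 4.** *Assume (A1)–(A4) and a smooth prior, and let $c\in\{2,4\}$.*

*(a) Under (A5), for each $\varepsilon>0$ there are updates with $b=O(\log n)$ for which $(\theta,\sqrt n(\theta'-\theta))$ converges, with*
$$\Delta|\theta\sim{\rm N}\{0,\,c\,I_\varepsilon(\theta)^{-1}\},\qquad I_\varepsilon\preceq\bar I_{\rm opt}+\varepsilon I.$$

*(b) In the setting of Corollary 2, the same holds with $I_\varepsilon=\bar I_{\rm opt}$, using scheme (4).*

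The value $c=2$ comes from a Gibbs step. The value $c=4$ comes from reflecting $\theta$ about the center of its conditional posterior, as in the overrelaxation of Adler (1981).

**Theorem 5.** *Assume (A1)–(A5) and a smooth prior. Let $p_\theta(y_1)$ be the marginal density of one observation, and suppose that ${\rm E}[\{f(y_1|x_1)/p_\theta(y_1)\}^\delta]<\infty$ for some $\delta>0$. Then there are updates with $b=O(\sqrt n\log^{3/2}n)$ for which $\theta'$ and $\theta$ are independent given $y$.*

Independent draws have limiting jump covariance $2\bar I_{\rm obs}^{-1}$, where $\bar I_{\rm obs}$ is the information in one observation. For the variance in the Gaussian model with $\phi=0$, this exceeds the bound of Theorem 3 whenever $\gamma<\sqrt2-1$. The exponent 1/2 in Theorem 3 is therefore best possible. The update in Theorem 5 uses the marginal posterior and is not meant as a practical algorithm.

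## 5 Conclusion

For the models considered, one matrix describes what can be achieved by reparametrizing without the observations. It is the least augmented information for EM, and it bounds the asymptotic jump of every update with data usage $o(\sqrt n)$. When $I_{\rm opt}$ is close to $I_{\rm obs}$, equation (2) identifies a good scheme. When it is much larger, interweaving a moderate number of further schemes cannot close the gap, and the states must be moved with detailed knowledge of the data.

We have not treated parameters of the observation density or the cost per iteration. For dependent states, Theorem 1 is exact, but we have shown that a sampler attains Theorem 3 only in the case of Theorem 4(b).

## References

Adler, S. L. (1981). Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Phys. Rev. D* 23.

Agapiou, S., Bardsley, J. M., Papaspiliopoulos, O. and Stuart, A. M. (2014). Analysis of the Gibbs sampler for hierarchical inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 2.

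Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52.

Chizat, L., Peyré, G., Schmitzer, B. and Vialard, F.-X. (2018). An interpolating distance between optimal transport and Fisher–Rao metrics. *Found. Comput. Math.* 18.

Christensen, O. F., Roberts, G. O. and Sköld, M. (2006). Robust Markov chain Monte Carlo methods for spatial generalized linear mixed models. *J. Comput. Graph. Statist.* 15.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.

Efroimovich, S. Y. (1979). Information contained in a sequence of observations. *Probl. Inf. Transm.* 15.

Gelfand, A. E., Sahu, S. K. and Carlin, B. P. (1995). Efficient parametrisations for normal linear mixed models. *Biometrika* 82.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests.* Academic Press.

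Jaffe, A. Q., Yang, C., García Trillos, N. and Sen, B. (2026). Optimal tradeoffs between variance and sensitivity, via Hellinger–Kantorovich geometry. arXiv:2610.35858.

Kastner, G. and Frühwirth-Schnatter, S. (2014). Ancillarity-sufficiency interweaving strategy (ASIS) for boosting MCMC estimation of stochastic volatility models. *Comput. Statist. Data Anal.* 76.

Kondratyev, S., Monsaingeon, L. and Vorotnikov, D. (2016). A new optimal transport distance on the space of finite Radon measures. *Adv. Differential Equations* 21.

Liero, M., Mielke, A. and Savaré, G. (2018). Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* 211.

Meng, X.-L. and van Dyk, D. (1997). The EM algorithm: an old folk-song sung to a fast new tune. *J. R. Stat. Soc. B* 59.

Murray, I. and Adams, R. P. (2010). Slice sampling covariance hyperparameters of latent Gaussian models. *Adv. Neural Inf. Process. Syst.* 23.

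Papaspiliopoulos, O., Roberts, G. O. and Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* 22.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* 66.

Sahu, S. K. and Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Stat. Comput.* 9.

Tan, L. S. L. (2023). Efficient data augmentation techniques for some classes of state space models. *Statist. Sci.* 38. arXiv:1712.08887.

Titsias, M. K. and Papaspiliopoulos, O. (2018). Auxiliary gradient-based sampling algorithms. *J. R. Stat. Soc. B* 80.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Wang, L., Liu, R., Shukla, A. and Tan, L. S. L. (2026). Fitting time-varying parameter models via partially noncentered parametrizations. arXiv:2610.33392.

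Wijsman, R. A. (1973). On the attainment of the Cramér–Rao lower bound. *Ann. Statist.* 1.

Yu, Y. and Meng, X.-L. (2011). To center or not to center: that is not the question. *J. Comput. Graph. Statist.* 20.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* 52.

# Supplement

Consider a positive density that is continuously differentiable in its parameter and has continuous Fisher information. It is differentiable in quadratic mean, its score has mean zero, and independent samples from it are locally asymptotically normal (LAN); see van der Vaart (1998, Lemma 7.6 and Theorem 7.2).

In particular, ${\rm E}s=0$, ${\rm E}(g|x)=0$, and $\nabla_\theta{\rm E}h={\rm E}(sh)$ for bounded $h$. This derivative is continuous in $\theta$. Indeed, $\nabla_\theta\sqrt{p_\theta}$ is pointwise continuous and has continuous norm, so it is continuous in $L^2$.

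## S1 Optimal data-free scheme

*Proof of Theorem 1.* (a) We first show that $C_c^\infty$ is dense in $\mathcal H$. Truncating the values of $h$ shows that bounded functions are dense. For bounded $h$ and a smooth cutoff $\chi$ equal to one near the origin, $\chi(x/R)h\to h$ in $\mathcal H$. This holds because the term involving $\nabla\chi$ has squared norm $O(R^{-2}{\rm E}\|J^{-1}\|)$. Compactly supported functions can be mollified, since $p_\theta$ and $J$ are continuous and positive.

By (1) and the Cauchy–Schwarz inequality, for $h\in C_c^\infty$,
$$a^T{\rm E}(sh)={\rm E}\{a^Tu\,(h-{\rm E}h)\}+{\rm E}\{(va)^T\nabla h\}\le(a^TI_{\rm aug}a)^{1/2}\|h\|.$$
The outer inequality extends to $\mathcal H$ by density. For $h=a^Th^*$, both $a^T{\rm E}(sh)$ and $\|h\|^2$ equal $a^TI_{\rm opt}a$. This proves (a).

(b) Write $\theta_0$ for the fixed parameter and $p=p_{\theta_0}$. Consider pairs $(u,v)$ of a function and a vector field, with squared norm ${\rm E}u^2+{\rm E}(v^TJv)$. Let $\mathcal S$ be the closure of
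$$\{({\rm div}(pv)/p,\;v):v\in C_c^\infty\}.$$
A pair $(h,w)$ is orthogonal to $\mathcal S$ exactly when $\int h\,{\rm div}(pv)=-\int w^TJv\,p$ for all $v\in C_c^\infty$, and hence for all $v\in C^1_c$. Since $pv$ then ranges over $C_c^1$, this says that $\nabla h=Jw$ weakly.

Let $(h,J^{-1}\nabla h)$ be the projection of $(s_j,0)$ on $\mathcal S^\perp$. Then ${\rm E}h=0$, because $s_j$ and all first components in $\mathcal S$ have mean zero. Pairing with the elements of $\mathcal S^\perp$ gives $\langle h,\tilde h\rangle={\rm E}(s_j\tilde h)$ for all $\tilde h\in\mathcal H$, so $h=h_j^*$. Thus there are $v_j\in C_c^\infty$ for which
$$(s_j+{\rm div}(pv_j)/p,\;v_j)\quad\text{is arbitrarily close to}\quad(h_j^*,\;J^{-1}\nabla h_j^*).\tag{S1}$$

Let $T_\theta$ be the time-one flow of $\sum_j(\theta_j-\theta_{0j})v_j$, and let $q_\theta(\alpha)=p_\theta(T_\theta\alpha)\det\nabla T_\theta(\alpha)$. This scheme is regular. At $\theta_0$, its score and velocity are the pairs on the left of (S1). Their Gram matrix is $I_{\rm aug}$, and that of the pairs on the right is $I_{\rm opt}$.

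(c) The map $(u,v)\mapsto u+v^Tg$ is an isometry into $L^2$ of the joint law of $(x,y)$. So ${\rm cov}\,\Phi^*=I_{\rm opt}$, and by (S1), $\Phi_j^*$ is an $L^2$ limit of scores $s_j+{\rm div}(pfv_j)/(pf)$. The divergence term has conditional mean zero given $y$. Hence ${\rm E}(\Phi^*|y)={\rm E}(s|y)$, and the law of total covariance gives (c). ∎

*Proof of Corollary 1.* We follow the classical argument for equality in the Cramér–Rao bound (Wijsman, 1973). By Theorem 1(c),
$$h^*(x)+h^{*\prime}(x)g(x,y)/J(x)=z(y)$$
almost everywhere, for some nonconstant $z$. This forces $h^{*\prime}\ne0$ almost everywhere, so $g(x,y)=A(x)z(y)+B(x)$. Taking two values of $y$ with different $z(y)$ shows that $A$ and $B$ have continuous versions. Integrating in $x$ gives an exponential family. ∎

## S2 Gaussian states

*Proof of Theorem 2.* Let $w=x-\mu$. Up to an additive constant,
$$a^Ts=\dot\mu^TK^{-1}w+\tfrac12w^TK^{-1}\dot KK^{-1}w.$$
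Take $h=c^Tw+w^TAw-{\rm tr}(AK)$ with $A$ symmetric. Up to a constant, the left side of (2) is
$$c^T(I+J^{-1}K^{-1})w+w^T\{A+J^{-1}(K^{-1}A+AK^{-1})\}w.$$
Both sides of (2) have mean zero, so they agree when
$$c=(K+J^{-1}I)^{-1}\dot\mu,\qquad A_{ij}=\frac{\dot K_{ij}}{2\{k_ik_j+(k_i+k_j)/J\}}.$$
Integration by parts and the density of $C_c^\infty$ show that $h=a^Th^*$. Then $a^TI_{\rm opt}a={\rm E}(a^Ts\,h)=c^T\dot\mu+{\rm tr}(A\dot K)$, which is (3).

The velocity $v=\nabla h/J$ is affine. By (2), a scheme of diffeomorphisms with this velocity has $a^Tu=h$, and so attains the bound. For $\dot K=K$ and $\dot\mu=0$, the velocity is $(2I+JK)^{-1}w$. This is the velocity of (4) at every $\theta$. ∎

*Proof of Corollary 2.* By Szegő's theorem, the values $Jk_i$ are asymptotically distributed as $\gamma/(1+\phi^2-2\phi\cos\omega)$, with $\omega$ uniform. For $A>|B|$, the averages of $(A-B\cos\omega)^{-1}$ and of its square are $(A^2-B^2)^{-1/2}$ and $A(A^2-B^2)^{-3/2}$.

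Apply the first formula to $I_{\rm opt}$. For Gaussian noise, apply the second to $I_{\rm obs}=\frac12\sum_i\{Jk_i/(1+Jk_i)\}^2$. ∎

*Proof of Corollary 3.* Gaussian integration by parts gives
$$\partial_\theta\int f(y|x)p_\theta(x)\,dx=\tfrac12\int{\rm tr}\{K\nabla_x^2f(y|x)\}\,p_\theta(x)\,dx.$$
The observed score is therefore the conditional mean, given $y$, of
$$\sum_{t<t'}K_{tt'}g_tg_{t'}+\tfrac12\sum_tK_{tt}\,(f_0''/f_0)(e_t).$$
These terms are centered and uncorrelated, so $I_{\rm obs}\le\frac12\max(J^2,J_2/2)\,{\rm tr}K^2$. Every $k_i$ is at most $\bar k$. Hence ${\rm tr}K^2\le\bar k\,{\rm tr}K$ and $I_{\rm aug}\ge I_{\rm opt}\ge J\,{\rm tr}K/\{2(2+J\bar k)\}$. ∎

## S3 Data usage

*Proof of Lemma 1.* (a) In (5), take $Q$ to be the composition of the optimal kernels of the individual updates. Apply data processing and the chain rule for relative entropy. Each intermediate state has the model law jointly with $y$, so each term is the usage of the corresponding update.

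(b) Let $U$ be the random numbers and $Z$ the message. Then
$$b\le{\rm MI}(U,Z;y|\xi)={\rm MI}(Z;y|\xi,U)\le\log M.$$

(c) The law of $\alpha$ given $\xi$ does not involve $y$. Let $Q$ draw $\alpha$ from this law, draw $\theta'$ from the prior and set $x'=T_{\theta'}(\alpha)$. Then (5) gives $b\le{\rm MI}(\theta;\alpha,y)$.

The bound on this quantity is due to Efroimovich (1979). By the Euclidean logarithmic Sobolev inequality, a density $r$ on $\mathbb R^d$ has entropy at least $C_d-\frac d2\log\int|\nabla r|^2/r$. For $r=\pi(\cdot|\alpha,y)$, the integral has expectation $\int|\nabla\pi|^2/\pi+{\rm E}\,{\rm tr}\,I_{\rm aug}$. Apply Jensen's inequality and subtract from the prior entropy. ∎

## S4 The speed limit

Define
$$D(x,x')=-2\log\int\{f(y|x)f(y|x')\}^{1/2}dy.$$
This quantity is symmetric, additive over time points, and at least the integral in (A3).

**Lemma S1.** *Every update satisfies ${\rm E}D(x,x')\le2b$.*

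*Moreover, let $\psi$ be a bounded function of $k$ consecutive states and observations. Suppose that, for all values $x,x'$ of those states,*
$$\Big|\int\{\psi(x',y)-\psi(x,y)\}f(y|x)\,dy\Big|\le LD(x,x'),\qquad\sup_y|\psi(x',y)-\psi(x,y)|\le LD(x,x')^{1/2}.\tag{S2}$$
*Let $\Phi=\sum_B\psi(x_B,y_B)$, summed over disjoint blocks $B$ of length $k$. Then*
$${\rm E}|\Phi(x',y)-\Phi(x,y)|\le L(4b+\log2).$$

*Proof.* Assume $b<\infty$. Let $\tilde{\rm E}$ refer to the law in which $(\xi,\xi')$ keeps its distribution but $y$ is redrawn from $f(\cdot|x)$. The true law has relative entropy $b$ with respect to this one. By the Donsker–Varadhan inequality, if $\tilde{\rm E}e^G<\infty$, then ${\rm E}G^+<\infty$ and
$${\rm E}G\le b+\log\tilde{\rm E}e^G.\tag{S3}$$

Let $U=\log f(y|x)$ and $U'=\log f(y|x')$. Since $\tilde{\rm E}e^{U'-U}=1$, the variable $(U'-U)^+$ is integrable. The variables $U$ and $U'$ have the same law, so their truncations to $[-M,M]$ have equal means. The positive and negative parts of the difference of these truncations increase with $M$. Monotone convergence gives ${\rm E}(U'-U)=0$.

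Now take $G=(U'-U+D)/2$, for which $\tilde{\rm E}e^G=1$. Then (S3) gives ${\rm E}D\le2b$.

Let $V=\{\Phi(x',y)-\Phi(x,y)\}/L$. Under $\tilde{\rm E}$, given $(\xi,\xi')$, this is a sum of independent block terms. Hoeffding's lemma and (S2) give $\tilde{\rm E}(e^{\pm V}|\xi,\xi')\le e^{3D/2}$. Apply (S3) to $G=|V|-3D/2$ to obtain
$${\rm E}|V|\le b+\log2+\tfrac32{\rm E}D\le4b+\log 2.\qquad∎$$

The next lemma constructs a bounded version of $h+\nabla h^TJ^{-1}g$.

**Lemma S2.** *For $h\in C_c^\infty(\mathbb R^{mk})$ and $\varepsilon>0$, there is a bounded $\psi$ that satisfies (S2) for some $L$, with*
$${\rm E}(\psi|x)=h(x),\qquad{\rm var}(\psi|x)\le(1+\varepsilon)\nabla h^TJ^{-1}\nabla h.$$

*Proof.* Let $C$ be the support of $h$. For $x_0\in C$, put
$$z(y)=g(x_0,y)\,1\{|g(x_0,y)|\le M\}.$$
Its conditional mean $\nu(x)$ is twice continuously differentiable by (A3), with Jacobian $A(x)={\rm E}(zg^T|x)$. Let $\Sigma(x)={\rm cov}(z|x)$. As $M\to\infty$, both $A(x_0)$ and $\Sigma(x_0)$ tend to $J(x_0)$. So for large $M$, the matrix $A$ is invertible near $x_0$ and $A^{-1}\Sigma A^{-T}\preceq(1+\varepsilon)J^{-1}$ there.

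Cover $C$ by finitely many such neighborhoods, and take a subordinate smooth partition of unity $\chi_j$. Set
$$c_j=\chi_jA_j^{-T}\nabla h,\qquad\psi(x,y)=h(x)+\sum_jc_j(x)^T\{z_j(y)-\nu_j(x)\}.$$
The conditional mean is $h$, and the variance bound follows by convexity.

The function $\psi$ is bounded, and is Lipschitz in $x$ uniformly in $y$. The integral in (S2) equals
$$h(x')-h(x)+\sum_jc_j(x')^T\{\nu_j(x)-\nu_j(x')\}.$$
This expression is bounded. It vanishes at $x=x'$, and so does its $x$-gradient, because $\sum_jA_j^Tc_j=\nabla h$. Its second derivatives in $x$ are uniformly bounded for $|x-x'|\le1$.

The two left sides in (S2) are therefore at most constant multiples of $\min(|x-x'|^2,1)$ and $\min(|x-x'|,1)$, respectively. Both vanish unless $x$ or $x'$ lies in $C$. In that case (A3) gives $D\ge c\min(|x-x'|^2,1)$, which proves (S2). ∎

**Lemma S3.** *There are finitely many $C_c^\infty$ functions of $x_{1:k_0}$ whose mean vector $\mathbf m$ satisfies $|\mathbf m(\theta')-\mathbf m(\theta)|\ge c|\theta'-\theta|$ on $\Theta$, for some $c>0$. Under (A5), the same holds for finitely many bounded functions of $y_1$.*

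*Proof.* Nonsingular information implies that, at each $\theta$, finitely many such functions have a mean vector whose Jacobian has rank $d$. By compactness, one finite collection works on all of $\Theta$. Uniform continuity of the Jacobian gives the bound when $|\theta'-\theta|$ is small.

The remaining pairs form a compact set. Each pair is separated by the mean of some such function, so adding finitely many functions separates them all. ∎

*Proof of Theorem 3.* Write $I_k$ for $I_{\rm opt}$ with $k$ states. Fix $h\in C_c^\infty(\mathbb R^{mk})$, and let $\bar h(\theta)={\rm E}_\theta h$, so that $\nabla\bar h={\rm E}(sh)$. Take $N=\lfloor n/(k+\ell)\rfloor$ blocks of length $k$, separated by gaps of length $\ell$. With $r_\ell=2\sum_{j>\ell}\rho_j$, assumption (A4) gives
$${\rm var}_\theta\sum_Bh(x_B)\le N(1+r_\ell)\,{\rm var}_\theta h.\tag{S4}$$

*Existence of the limit.* By the definition of $h^*$, $a^TI_na$ is the supremum of $\{a^T{\rm E}(sH)\}^2/\|H\|^2$ over nonzero $H\in\mathcal H$. Take $H=\sum_Bh(x_B)$, use (S4), and optimize over $h$. This gives $I_n\succeq NI_k/(1+r_\ell)$, so
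$$\liminf_n\frac{a^TI_na}n\ge\frac{a^TI_ka}{(k+\ell)(1+r_\ell)}.$$
Take the upper limit in $k$ and then let $\ell\to\infty$. It follows that $a^TI_na/n$ converges for every $a$, and hence that $I_n/n$ converges. The limit is finite by comparison with the centered scheme. Taking $k=k_0$ shows that it is positive definite.

*A nearly conserved statistic.* Take $\psi$ from Lemma S2 and form $\Phi$ over the same blocks. Put
$$W_n=\frac{\Phi(x,y)-N\bar h(\theta)}{\sqrt N},\qquad W_n'=\frac{\Phi(x',y)-N\bar h(\theta')}{\sqrt N}.$$
The pairs $(\theta,W_n)$ and $(\theta',W_n')$ have the same law. By (S4), Lemma S2 and conditional independence,
$${\rm E}(W_n^2|\theta)\le(1+r_\ell+\varepsilon)\|h\|_\theta^2,\tag{S5}$$
which is bounded on $\Theta$. Since $L$ does not depend on $n$ and $b=o(\sqrt n)$, Lemma S1 gives
$$\sqrt N\{\bar h(\theta')-\bar h(\theta)\}=W_n-W_n'+o_P(1).\tag{S6}$$
Applying (S6) to the functions of Lemma S3 shows that $\Delta_n=\sqrt n(\theta'-\theta)$ is tight.

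*The bound.* Suppose that $(\theta,\Delta_n)$ converges to $(\theta,\Delta)$ along a subsequence. Along a further subsequence, $(W_n,W_n')$ converges jointly with it to some $(W,W')$. By (S6),
$$\nabla\bar h(\theta)^T\Delta=\sqrt{k+\ell}\,(W-W').$$
For continuous $w\ge0$, Fatou's lemma and $\theta'-\theta\to0$ give
$${\rm E}\{w(\theta)W'^2\}\le\liminf{\rm E}\{w(\theta')W_n'^2\}=\liminf{\rm E}\{w(\theta)W_n^2\}.$$
Hence $W'$ satisfies the bound (S5), and so does $W$. Letting $\varepsilon\to0$, we obtain
$${\rm E}\{(\nabla\bar h(\theta)^T\Delta)^2|\theta\}\le4(k+\ell)(1+r_\ell)\|h\|_\theta^2\quad\text{almost surely.}\tag{S7}$$

Outside one null set, (S7) holds for all $k$ and $\ell$, and for a countable family of $h$ that is $C^1$-dense among smooth functions supported in each ball of integer radius. For $k\ge k_0$, the vectors $\nabla\bar h(\theta)$ span $\mathbb R^d$, so $C={\rm E}(\Delta\Delta^T|\theta)$ is finite.

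By density, (S7) extends to all $h\in\mathcal H$, with $\nabla\bar h$ read as ${\rm E}(sh)$. Taking $h=a^Th^*$ gives
$$a^TI_kCI_ka\le4(k+\ell)(1+r_\ell)\,a^TI_ka.$$
Thus $C\preceq4(k+\ell)(1+r_\ell)I_k^{-1}$. Let $k\to\infty$ and then $\ell\to\infty$. ∎

*Proof of Corollary 4.* Let $F$ be $(n\hat I_n)^{1/2}(\theta-\hat\theta_n)$ truncated to $[-M,M]$. Its posterior variance tends in probability to a constant $v_M$, and $v_M\to1$ as $M\to\infty$. We have
$$1-R_n\le\min\Big[2,\ \frac{{\rm E}\{\min(\hat I_n\Delta_n^2,4M^2)|y\}}{2\,{\rm var}(F|y)}\Big].$$
Theorem 3 gives $\limsup{\rm E}(1-R_n)\le2\,{\rm E}(\bar I_{\rm obs}/\bar I_{\rm opt})/v_M$. Let $M\to\infty$. ∎

## S5 Sharpness

We use the following standard form of the Bernstein–von Mises theorem.

**Lemma S4.** *Let the prior be smooth. Suppose that a sequence of models is LAN at each $\theta$, with central sequence $S_n$ and nonsingular information $\mathcal I$, and that it admits a $\sqrt n$-consistent estimator. Let $\vartheta$ be a posterior draw. Under the joint law, the conditional law of $\sqrt n(\vartheta-\theta)$, given $\theta$ and the data, is within $o_P(1)$ of ${\rm N}(\mathcal I^{-1}S_n,\mathcal I^{-1})$ in total variation.*

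*Proof.* Fix $\theta$ with $\pi(\theta)>0$. Let $r_n(t)$ be the ratio of the posterior densities at $\theta+t/\sqrt n$ and at $\theta$. By LAN, it differs from $\exp(t^TS_n-t^T\mathcal It/2)$ by $o_P(1)$. By contiguity it is uniformly integrable, and its mean is bounded in $t$. On events where $S_n$ is bounded, the absolute difference integrated over $|t|\le M$ therefore tends to zero in mean.

Under the joint law, $\vartheta$ and $\theta$ are exchangeable given the data. Both are thus within $O_P(n^{-1/2})$ of the estimator. So the expected posterior mass of $|t|>M$ is small for large $M$, and the result follows. ∎

*Proof of Theorem 4.* First consider a data-free scheme whose augmented model satisfies the hypotheses of Lemma 1(c) and Lemma S4, with $I_{\rm aug}=O(n)$. Its Gibbs step has $b=O(\log n)$ and limit ${\rm N}(0,2\mathcal I^{-1})$.

For $c=4$, let $\hat\theta$ be the coordinatewise median of $\pi(\cdot|\alpha,y)$, rounded to multiples of $1/n$. Keep $\alpha$ fixed, propose $2\hat\theta-\theta$ and apply the Metropolis rule. The proposal is an involution with unit Jacobian, so the posterior is preserved. By Lemma 1(b), $b=O(\log n)$.

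Lemma S4 gives $\sqrt n(\hat\theta-\theta)=\mathcal I^{-1}S_n+o_P(1)$. The mean rejection probability is the expected total variation distance between $\pi(\cdot|\alpha,y)$ and its reflection, which tends to zero. The limit is therefore ${\rm N}(0,4\mathcal I^{-1})$.

(a) Applying one scheme separately to each state shows that $I_n\preceq nI_1$. The block argument in Section S4, with $k=1$ and no gaps, gives the reverse inequality. So $\bar I_{\rm opt}=I_1$.

For each $\theta_0$, take a one-state scheme from Theorem 1(b). Its augmented information is continuous in $\theta$. Also, for any $h\in(C_c^\infty)^d$,
$$a^TI_1(\theta)a\ge2a^T{\rm E}_\theta(sh^T)a-\|a^Th\|_\theta^2.$$
The right side is continuous in $\theta$, and can be made nearly equal to the left side at $\theta_0$. Hence the scheme can be chosen to be within $\varepsilon I$ of optimal on a neighborhood of $\theta_0$. Partition $\Theta$ into finitely many cells with null boundaries, each inside one such neighborhood.

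By Lemma S3, matching bounded moments of the $y_t$ gives a $\sqrt n$-consistent estimator. Use the scheme of the cell that contains this estimator, applied to every state. With probability tending to one, this is the cell that contains $\theta$. Each of the finitely many augmented models has a continuously differentiable density and continuous information, so it is LAN and the first part of the proof applies. Taking $Q$ in (5) to be the uniform mixture of their reference kernels shows that $b$ remains $O(\log n)$.

(b) Under (4), $\alpha\sim{\rm N}(0,I+JK_\theta/2)$. In a fixed eigenbasis its coordinates are independent, with variances that are uniformly bounded and smooth in $\theta$. This part of the model is LAN, and $|\alpha|^2/n$ yields a $\sqrt n$-consistent estimator.

Given $\alpha$, changing $\theta$ by $t/\sqrt n$ shifts the observations by a vector $w=tv/\sqrt n+o_P(1)$, where the error is measured in Euclidean norm. The velocity $v$ is Gaussian with bounded covariance matrix. Hence $\max_i|w_i|\to0$ and $|w|^2$ converges to a constant, both in probability.

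For such shifts, and noise with finite Fisher information, the log likelihood ratio is $w^Tg-J|w|^2/2+o_P(1)$, and $w^Tg$ is asymptotically normal given $\alpha$ (Hájek and Šidák, 1967, Section VI.2). The augmented model is therefore LAN. By Theorem 2, its information is $\bar I_{\rm opt}$. ∎

*Proof of Theorem 5.* Draw $\theta'$ from $\pi(\cdot|y)$, independently of $\xi$. Let $\pi_t$ and $\pi_t'$ be the densities of $x_t$ given $y_t$ under $\theta$ and $\theta'$, and let $\tau_t$ be their total variation distance.

Independently over $t$, keep $x_t$ with probability $\min\{1,\pi_t'(x_t)/\pi_t(x_t)\}$. Otherwise draw $x_t'$ from $(\pi_t'-\pi_t)^+/\tau_t$. This is a maximal coupling, so the posterior is preserved. Given $(\theta,\theta',y)$, state $t$ moves with probability $\tau_t$.

*Few states move.* As in Lemma 1(c),
$${\rm MI}(\theta';y|\theta)\le{\rm MI}(\theta;y)=O(\log n).$$
Apply the first part of Lemma S1 to the marginal model, with $\theta$ in place of $x$. By Lemma S3, its divergence $D$ is at least $cn|\theta'-\theta|^2$. Hence ${\rm E}|\theta'-\theta|^2=O(\log n/n)$.

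The $y_t$ are independent given $\theta$, so by symmetry ${\rm MI}(\theta';y_1|\theta)=O(\log n/n)$. Suppose that $y_1$ is redrawn from its law under $\theta$. Then the conditional mean of $\tau_1$ is at most
$$\int|p_\theta(x_1)-p_{\theta'}(x_1)|\,dx_1\le C|\theta'-\theta|.$$
Using (S3) with $G=\tau_1$, and $e^{\tau_1}\le1+2\tau_1$, we obtain ${\rm E}\tau_1=O(\sqrt{\log n/n})$.

*Data usage.* Let $Q$ draw $\theta'$ from the prior. It then keeps each state with probability $1-1/n$, and otherwise redraws it from $p_{\theta'}$. The draw of $\theta'$ contributes ${\rm MI}(\theta;y)$ to the relative entropy in (5).

A state that stays contributes at most $2/n$ to the log density ratio. A state that moves contributes at most $\log(n\lambda_t/\tau_t)$, where $\lambda_t=f(y_t|x_t')/p_{\theta'}(y_t)$. We have
$$\log\lambda_t\le\delta^{-1}(\log n+\lambda_t^\delta/n),\qquad\tau_t\log(1/\tau_t)\le\tau_t\log n+1/n.$$
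Also ${\rm E}\lambda_t^\delta<\infty$, because $(\xi',y)$ has the model law. Summing over $t$ gives
$$b=O(\log n+n\,{\rm E}\tau_1\log n)=O(\sqrt n\log^{3/2}n).\qquad∎$$
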